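\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\name}{\textsc{ConfHit}}

\title{Undoing the Shift: A Short Proof of the \name\ Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\name\ uses a weighted random-permutation p-value to certify that a batch of generated candidates contains a hit. Its main theorem says that this p-value is valid under covariate shift, for every score and every number of sampled permutations. The existing arguments condition on the unordered data and compute the law of their ordering. We give a self-contained proof that has no such step. A change of measure removes the shift, the permuted copies of the data become exchangeable, and the theorem follows by averaging an elementary inequality. Ties, repeated features and vanishing weights need no separate treatment. The guarantee for the design algorithm and the error bound for estimated weights then take a few lines each.
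\end{abstract}

\section{Introduction}

A generative model can propose far more molecules than a laboratory can test, so it is useful to know beforehand that a batch contains a hit. \citet{confhit} introduced \name\ for this purpose. It compares the batch with historical non-hits through random permutations, and weights each permutation to correct for the shift between historical and generated data. It has two guarantees:
\begin{enumerate}
\item \emph{Certification.} A batch without a hit is certified with probability at most $\alpha$.
\item \emph{Design.} A nonempty shortlist without a hit is returned with probability at most $\alpha$.
\end{enumerate}
The first is the main theorem, and the second is derived from it. The original proof computes three conditional laws in succession: that of the features given the labels, that of their ordering given their unordered values, and that of the observed permutation given the unordered sampled permutations. This raises a question:
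\begin{quote}
\emph{Can the weighted test be proved valid as directly as an ordinary permutation test?}
\end{quote}
It can. We write the excess of the rejection probability over the nominal level as an expectation in an experiment with no shift. The density ratio that appears is exactly the weight the p-value gives to the observed data. Only the sign of this expectation matters, so no normalizing constant has to be found. Our contributions are as follows.
\begin{itemize}
\item We prove the certification theorem at full strength from its definitions, without weighted exchangeability and without invoking any validity theorem (Theorem~\ref{thm:cert}).
\item We deduce the design guarantee, and identify the form of validity that nested testing requires (Theorem~\ref{thm:design}).
\item We obtain the robustness bound by the same averaging, directly for random permutations (Theorem~\ref{thm:robust}). The original paper proves the version with all permutations and outlines this one.
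\end{itemize}

\paragraph{Related Work.}
Conformal inference under covariate shift goes back to \citet{tibshirani}, whose proof conditions on the unordered data. Later extensions and expositions keep this step \citep{prinster,book,jonkers}. In particular, \citet[Theorems 9 and 15]{unifying} use it to treat weighted conformal prediction with sampled permutations and a general joint density, a setting that covers the \name\ p-value once the labels are fixed.

The closest earlier work is \citet{harrison}, on importance-sampling p-values whose proposal distribution does not depend on the observation. We borrow two ideas from it. Inequality~\eqref{eq:rank} below is a form of his Lemma~3, and averaging it after a change of measure is how he proves his Theorem~1, for exactly normalized weights. Self-normalized p-values are the subject of his Theorem~2, which has a separate proof. We also borrow the device of one extra random permutation from the unweighted theory; see \citet{hemerik} and \citet[Section 2.5]{ramdas}. The nested testing argument is that of \citet{confhit}, in the tradition of closed testing \citep{marcus}.

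What we add is to change the law of the \emph{data}, with the level subtracted inside the expectation. This removes the reduction to a conditional importance-sampling problem, and with it the need for a theorem on self-normalized weights. Appendix~\ref{app:compare} compares the arguments step by step.

\section{Problem Formulation}

\paragraph{Data and distributions.}
Let $\mathcal X$ be any measurable space. The pairs $(X_i,Y_i)\in\mathcal X\times\{0,1\}$, $1\le i\le n+N$, are independent. The first $n$ are calibration data with law $P$. The last $N$ are candidates with law $Q$, and their labels are unobserved. A label $1$ is a hit. The covariate shift assumption is
\[
\frac{dQ}{dP}(x,y)=w(x),\qquad w\colon\mathcal X\to[0,\infty).
\]
Write $\bY=(Y_1,\dots,Y_{n+N})$, and let $H_k$ be the event $\{Y_{n+1}=\dots=Y_{n+k}=0\}$. Whenever we condition on $H_k$, we assume it has positive probability.

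\paragraph{Guarantees.}
Certification asks for a statistic $p_N$ with $\PP(p_N\le t\mid H_N)\le t$ for all $t\in[0,1]$. Design asks, given $\alpha\in(0,1)$, for an index $\hat N\in\{0,\dots,N\}$ with
\begin{equation}\label{eq:design}
\PP\big(\hat N\ge1,\ Y_{n+1}=\dots=Y_{n+\hat N}=0\big)\le\alpha .
\end{equation}
The value $\hat N=0$ is an abstention and is not an error.

\section{Method}

\subsection{Certification: one change of measure}

We first recall the p-value of \citet{confhit}. Fix $1\le k\le N$. Let $\bX$ list the $n_0$ calibration features with label $0$, in order of their indices, followed by $X_{n+1},\dots,X_{n+k}$. Put $m=n_0+k$. For $z\in\mathcal X^m$ and a permutation $\pi\in S_m$, write
\[
z\pi=(z_{\pi(1)},\dots,z_{\pi(m)}),\qquad \bar w(z)=\prod_{j=1}^k w(z_{n_0+j}).
\]
Then $(z\sigma)\pi=z(\sigma\pi)$, where $\sigma\pi=\sigma\circ\pi$. The score $V\colon\mathcal X^m\to\mathbb R$ is any fixed measurable function, one for each $(n_0,k)$. As usual, a function trained on independent data is regarded as fixed.

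Fix $B\ge1$. Let $\pi_0$ be the identity and, given the data, draw $\pi_1,\dots,\pi_B$ independently and uniformly from $S_m$. Indices $a,b$ always range over $0,\dots,B$. Set
\begin{equation}\label{eq:def}
Z_a=\bX\pi_a,\qquad W_a=\bar w(Z_a),\qquad V_a=V(Z_a),\qquad
q_a=\frac{\sum_b W_b\ind\{V_b\ge V_a\}}{\sum_b W_b},
\end{equation}
with $q_a=1$ if the denominator vanishes. The \name\ p-value for the first $k$ candidates is $p_k=q_0$. The following theorem, whose case $k=N$ contains the main theorem of \citet[Section 3.1]{confhit}, is proved in Appendix~\ref{app:cert}.

\begin{theorem}\label{thm:cert}
Let $t\in[0,1]$, and let $y\in\{0,1\}^{n+N}$ satisfy $y_{n+1}=\dots=y_{n+k}=0$. Under the covariate shift assumption,
\begin{equation}\label{eq:main}
\PP(p_k\le t,\ \bY=y)\le t\,\PP(\bY=y).
\end{equation}
Consequently $\PP(p_k\le t\mid H_k)\le t$, and certifying when $p_N\le\alpha$ is a test of level $\alpha$.
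\end{theorem}

The idea is that $W_0$ is both a weight in \eqref{eq:def} and the density of the true experiment with respect to the unshifted one. In the unshifted experiment, given the labels, the $B+1$ quantities $W_a(\ind\{q_a\le t\}-t)$ have the same mean, and their sum is never positive. The mean of the one with $a=0$ is proportional to the difference between the two sides of \eqref{eq:main}.

\subsection{Design: the longest prefix without a hit}

Given p-values $p_1,\dots,p_N$, the design rule is
\[
\hat N=\min\Big\{k\le N:\ \max_{k\le j\le N}p_j\le\alpha\Big\},
\]
with $\hat N=0$ if there is no such $k$. For nonincreasing p-values this is the first index at which $p_k\le\alpha$. Let $K$ be the number of candidates before the first hit, with $K=N$ if there is no hit. The next result is proved in Appendix~\ref{app:design}.

\begin{theorem}\label{thm:design}
The guarantee \eqref{eq:design} holds for any random variables $p_1,\dots,p_N$ satisfying
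\begin{equation}\label{eq:prefix}
\PP(p_k\le\alpha,\ K=k)\le\alpha\,\PP(K=k),\qquad 1\le k\le N.
\end{equation}
The \name\ p-values satisfy \eqref{eq:prefix}, whatever the dependence between the permutations used for different $k$.
\end{theorem}

\begin{remark}[The validity hypothesis]\label{rmk:hyp}
The nested testing theorem of \citet[Section 3.2]{confhit} assumes validity given $H_k$, whereas its proof uses validity given all the candidate labels. The latter implies \eqref{eq:prefix}. Validity given only the event $H_k$ is not enough, as Appendix~\ref{app:example} shows. By \eqref{eq:main}, this distinction does not affect \name\ itself.
\end{remark}

\subsection{Robustness: estimated density ratio}

Replace $w$ by a fixed estimate $\hat w\colon\mathcal X\to[0,\infty)$ to obtain $\hat W_a$, $\hat q_a$ and $\hat p_k=\hat q_0$. For $t\in(0,1)$, let $R=\{a:\hat q_a\le t\}$. Since $\hat q_a$ is a nonincreasing function of $V_a$, we have $R=\{a:V_a\ge\hat v\}$, where $\hat v=\min_{a\in R}V_a$ is the rejection cutoff. Define
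\[
\hat t=\frac{\sum_{a\in R}\hat W_a}{\sum_a\hat W_a},\qquad
\Delta^+=\sum_{a\notin R}(\hat W_a-W_a)_+,\qquad
\Delta^-=\sum_{a\in R}(W_a-\hat W_a)_+ .
\]
If $R$ is empty, take $\hat v=\infty$ and $\hat t=0$. Otherwise $\hat t$ is the value of $\hat q_a$ at the cutoff. In both cases $\hat t\le t$. Appendix~\ref{app:robust} proves the bound of \citet[Section 3.3]{confhit}.\footnote{Their statement writes the cutoff with an $\arg\max$. Their proof uses the smallest rejected score, as we do.}

\begin{theorem}\label{thm:robust}
Let $D=\big(\hat t\Delta^++(1-\hat t)\Delta^-\big)/\sum_aW_a$, with $D=0$ if the denominator vanishes. Then
\[
\PP(\hat p_k\le t\mid H_k)\le t+\EE[D\mid H_k].
\]
\end{theorem}

\section{Conclusion}

The guarantees of \name\ follow from the symmetry behind the ordinary permutation test, applied after one change of measure. The law of the ordering given the unordered data is never needed.

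\paragraph{Limitations.}
The guarantees are those of \citet{confhit}, and the individual devices are known. Our contribution is the shorter route. Like the original proofs, ours concern error control and say nothing about power or about how to estimate $w$.

\appendix

\section{Additional discussion}

\subsection{Comparison with earlier proofs}\label{app:compare}

The shortest route to Theorem~\ref{thm:cert} that we can assemble from the literature goes through Theorem~2 of \citet{harrison}. That theorem needs Monte Carlo draws independent of the observation, which permuted copies of the data are not. One therefore proceeds as follows.
\begin{enumerate}
\item[(a)] Fix the labels, and compute the density ratio between $Q_{X\mid Y=0}$ and $P_{X\mid Y=0}$.
\item[(b)] Condition on the unordered features, and prove that their ordering has probabilities proportional to $\bar w$.
\item[(c)] Check that, under this conditioning, the permuted copies are independent uniform orderings, independent of the observed one.
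\item[(d)] Prove the deterministic inequality \eqref{eq:rank}.
\item[(e)] Deduce from it that a self-normalized importance-sampling p-value is valid.
\end{enumerate}
The route through \citet{unifying} has the same shape, with their Theorem~9 in the role of (e). So does the proof of \citet{confhit}, which carries out (e) by conditioning again, on the unordered sampled permutations.

Our proof keeps (d) and a counterpart of (c). It replaces the computations in (a), (b) and (e) by the definition of $w$ and linearity of expectation. The two retained steps already make up the standard proof for unweighted permutation tests. Thus the shift costs only the identity \eqref{eq:change}. Since we never identify which permutation produced the data, repeated features cause no ambiguity.

\subsection{Variants covered by the same proof}

\emph{All permutations.} Let $B=m!-1$, and let $\pi_1,\dots,\pi_B$ list the nonidentity permutations in uniformly random order. Then $q_0$ is the non-randomized p-value. In Step~2 of Appendix~\ref{app:cert}, the sequence $(\sigma\pi_a)_a$ is now a uniformly random listing of $S_m$. It is exchangeable, which is all that the step uses.

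\emph{Conditional validity.} Let $g\ge0$ be bounded, measurable and permutation invariant. Since $g(Z_a)=g(\bX)$ for every $a$, this factor can be inserted in each expectation in \eqref{eq:average}. Hence $p_k$ is also valid given the labels and the unordered features, on the event $H_k$. This by-product of the earlier proofs is therefore retained.

\subsection{An example for Remark~\ref{rmk:hyp}}\label{app:example}

Let $N=2$, and let the candidates be hits independently with probability $1/4$. Then $\PP(K=1)=3/16$ and $\PP(K=2)=9/16$. With an independent $U\sim\mathrm{Unif}[0,1]$, put
\[
(p_1,p_2)=
\begin{cases}
(1,1),&K=0,\\
(U/4,\,U/4),&K=1,\\
(1,U),&K=2.
\end{cases}
\]
We have $p_1\ge p_2$. For $t<1$, we have $\PP(p_1\le t\mid H_1)=\frac14\min(4t,1)\le t$ and $\PP(p_2\le t\mid H_2)=t$. Yet for $\alpha\le1/4$, the probability in \eqref{eq:design} equals $\frac3{16}\cdot4\alpha+\frac9{16}\alpha=\frac{21}{16}\alpha>\alpha$.

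\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

\begin{proof}
\emph{Step 1: remove the shift.} Let $\PP^\circ$ describe the same experiment with the first $k$ candidates drawn from $P$ instead of $Q$. By the definition of $w$, the law of the data and $\pi_1,\dots,\pi_B$ under $\PP$ has density $W_0=\prod_{j\le k}w(X_{n+j})$ with respect to their law under $\PP^\circ$. Put $c=\PP^\circ(\bY=y)$. If $c=0$, both sides of \eqref{eq:main} vanish. Otherwise let $\PP_y=\PP^\circ(\,\cdot\mid\bY=y)$. For any bounded or nonnegative function $F$ of the data and permutations,
\begin{equation}\label{eq:change}
\EE\big[F\,\ind\{\bY=y\}\big]=c\,\EE_y[W_0F].
\end{equation}
Taking $F=1$ shows that $\EE_y[W_0]<\infty$.

\emph{Step 2: use symmetry.} Under $\PP_y$, the entries of $\bX$ are i.i.d.\ with law $P_{X\mid Y=0}$, independently of the permutations. So the law of $(Z_a)_a$ is unchanged if $\bX$ is replaced by $\bX\sigma$, where $\sigma$ is an independent uniform permutation. This turns $Z_a$ into $\bX(\sigma\pi_a)$, and $\sigma,\sigma\pi_1,\dots,\sigma\pi_B$ are i.i.d.\ uniform and independent of $\bX$. Hence $Z_0,\dots,Z_B$ are exchangeable. Swapping $Z_0$ and $Z_a$ shows that $(W_a,q_a)$ has the same law as $(W_0,q_0)$.

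\emph{Step 3: average.} For every outcome,
\begin{equation}\label{eq:rank}
\sum_aW_a\ind\{q_a\le t\}\le t\sum_aW_a .
\end{equation}
Indeed, if no $a$ has $q_a\le t$, the left side is zero. Otherwise choose among these indices one, $a^*$, with the smallest score. The left side is then at most $\sum_aW_a\ind\{V_a\ge V_{a^*}\}=q_{a^*}\sum_aW_a$, and $q_{a^*}\le t$. Now \eqref{eq:change}, Step~2 and \eqref{eq:rank} give, in turn,
\begin{equation}\label{eq:average}
\begin{aligned}
\EE\big[(\ind\{p_k\le t\}-t)\,\ind\{\bY=y\}\big]
&=c\,\EE_y\big[W_0(\ind\{q_0\le t\}-t)\big]\\
&=\frac{c}{B+1}\,\EE_y\Big[\sum_aW_a(\ind\{q_a\le t\}-t)\Big]\le0 .
\end{aligned}
\end{equation}
This is \eqref{eq:main}. Summing over the label vectors $y$ that make up $H_k$ gives $\PP(p_k\le t\mid H_k)\le t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design}}\label{app:design}

\begin{proof}
The event in \eqref{eq:design} is $\{1\le\hat N\le K\}$. On it, $p_K\le\max_{j\ge\hat N}p_j\le\alpha$. Its probability is therefore at most $\sum_{k=1}^N\PP(p_k\le\alpha,\ K=k)$, which is at most $\alpha$ by \eqref{eq:prefix}. For the \name\ p-values, \eqref{eq:prefix} is the sum of \eqref{eq:main}, at $t=\alpha$, over the label vectors for which $K=k$.
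\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

\begin{proof}
The definition of $\hat t$ gives $\sum_a\hat W_a(\ind\{a\in R\}-\hat t)=0$. Since $\hat t\le t$,
\[
\sum_aW_a(\ind\{a\in R\}-t)
\le\sum_a(W_a-\hat W_a)(\ind\{a\in R\}-\hat t)
\le(1-\hat t)\Delta^-+\hat t\Delta^+ .
\]
Thus $\sum_aW_a\ind\{\hat q_a\le t\}\le\sum_aW_a(t+D)$, which also holds when every $W_a$ is zero.

Fix $y$ as in Theorem~\ref{thm:cert} with $c>0$; the other such $y$ have probability zero. As $D$ is a symmetric function of $Z_0,\dots,Z_B$, Step~2 shows that the law of $(W_a,\hat q_a,D)$ under $\PP_y$ does not depend on $a$. Taking expectations of the nonnegative sums above and dividing by $B+1$ yields
\[
\EE_y\big[W_0\ind\{\hat p_k\le t\}\big]\le\EE_y\big[W_0(t+D)\big].
\]
Apply \eqref{eq:change} to both sides, sum over $y$, and divide by $\PP(H_k)$.
\end{proof}

\end{document}
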